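\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\D}{\tilde{D}_{q,\omega}}
\newcommand{\dq}{\,\tilde{d}_{q,\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Y}{\mathcal{Y}^{1}}

\title[Critical growth in Hahn's symmetric calculus]{The Critical Growth of
Convex Potentials in Hahn's Symmetric Variational Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{39A13, 49K05, 39A22}

\keywords{Hahn's symmetric calculus, Euler--Lagrange equation, critical growth,
Keller--Osserman condition, Leitmann's method}


\begin{document}

\begin{abstract}
We study Hahn symmetric variational problems with Lagrangian $v^2/2+V(u)$,
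where $V$ is convex and of class $C^1$, when one endpoint is an even iterate
of the other under the Hahn shift. Minimizers always exist, but the
Euler--Lagrange equation, imposed on the whole Hahn symmetric interval, may
have no admissible solution. We characterize the potentials for which it has
one for all boundary values. The critical growth of $V'$ is
$u\exp\sqrt{32\log(1/q)\log u}$. When the constant $32\log(1/q)$ is lowered,
the extremals are bounded on the lattice by a power of the boundary values,
and we find the sharp exponent. Unlike the classical Keller--Osserman
condition, the obstruction is not the convergence of any integral
$\int^\infty\Psi(u,V'(u))\,du$ with $\Psi\geq0$.
\end{abstract}

\maketitle


\section{Introduction}

In a quantum variational problem, derivatives become difference quotients and
integrals become series. In Hahn's calculus these series run along sequences
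that accumulate at a fixed point, which may lie far from the endpoints of the
problem. The optimality conditions found in the literature extend all the way
to that point.

The Hahn variational calculus is due to Malinowska and Torres \cite{MT}, and
the $q$-symmetric one to Brito da Cruz and Martins \cite{CM}. Brito da Cruz,
Martins and Torres \cite{CMT} then developed the Hahn symmetric theory. They
state that local extremizers satisfy an Euler--Lagrange equation on the whole
Hahn symmetric interval $[a,b]_{q,\omega}$ \cite[Theorem~3.8]{CMT}. They show
that this equation is sufficient for optimality if the Lagrangian is jointly
convex and both endpoints belong to one lattice $[s]_{q,\omega}$
\cite[Theorem~3.10]{CMT}. They also adapt Leitmann's direct method
\cite{Leitmann}. Our purpose is to find how far these results reach, under that
assumption on the endpoints, for the sum of a kinetic term and a convex
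potential.

Fix $q\in\left]0,1\right[$ and $\omega\geq0$, and put $\sigma(t)=qt+\omega$ and
$\omega_0=\omega/(1-q)$. With the notation recalled in Section~\ref{sec:pre},
we consider the problem
\begin{equation}
\label{P}\tag{P}
\begin{gathered}
\mathcal{L}(y)=\int_a^b\left(\frac12\bigl(\D[y](t)\bigr)^2
+V\bigl(y^\sigma(t)\bigr)\right)\dq t\longrightarrow\min\\
y\in\Y,\qquad y(a)=\alpha,\quad y(b)=\beta,
\end{gathered}
\end{equation}
whose Euler--Lagrange equation is
\begin{equation}
\label{EL}\tag{EL}
\D\bigl[(\D[y])^\sigma\bigr](t)=V'\bigl(y^\sigma(t)\bigr)
\quad\text{for all }t\in[a,b]_{q,\omega}.
\end{equation}
Throughout, $V:\R\to\R$ is convex and of class $C^1$, and one of the following
hypotheses holds:
\begin{enumerate}
\item[(A)] $b>\omega_0$ and $a=\sigma^{2N}(b)$ for some integer $N\geq1$;
\item[(B)] $b>\omega_0$ and $a=\omega_0$, in which case we put $N=\infty$.
\end{enumerate}
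Up to the reflection $t\mapsto2\omega_0-t$, these are exactly the endpoints
allowed in \cite[Theorem~3.10]{CMT}.

Under (A), the necessary condition of \cite{CMT} does not hold as stated,
because the functional ignores the values of $y$ between $\omega_0$ and $a$
(Remark~\ref{rem:source}). The most one can ask is that \emph{some} minimizer
satisfy \eqref{EL}. This is also what is needed for the sufficient condition to
be applicable. We prove that it is true for all $\alpha$ and $\beta$ if, and only
if, for neither choice of sign is there a sequence $w_n\to+\infty$ with
\[
w_{n+1}\leq\pm q^{4n}V'(\pm w_n).
\]
The criterion singles out the growth rates $u\exp(\gamma\sqrt{\log u})$ for $V'$,
and the constant
\[
\gamma_q:=\sqrt{32\log(1/q)}.
\]
For $\gamma\geq\gamma_q$ there are boundary values for which no admissible
function satisfies \eqref{EL}. For $0\leq\gamma<\gamma_q$ there is always one,
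but boundary values of size $R$ can force it to reach the size
$R^{\kappa(\gamma)+o(1)}$, where
\begin{equation}
\label{eq:kappa}
\kappa(\gamma):=e^{4\theta\tan\theta},\qquad
\theta:=\arcsin(\gamma/\gamma_q).
\end{equation}
This exponent is sharp. Under (B), the same criterion decides whether the
minimizers stay bounded at each lattice point as $|\alpha|\to\infty$.

The closest classical result is the theorem of Keller \cite{Keller} and Osserman
\cite{Osserman}. If $V'(u)>0$ for large $u$, the equation $y''=V'(y)$ has
solutions that tend to $+\infty$ in finite time exactly when
$\int^\infty V(u)^{-1/2}du<\infty$. The borderline is thus
$V'(u)=u(\log u)^2$, far below ours. Hahn difference equations with initial data
at $\omega_0$ are studied in \cite{HA}. To our knowledge, no sharp condition for
continuing nonlinear extremals \emph{towards} $\omega_0$ was known. Some of our
tools have well-known ancestors. For powers, the inequality for $w_n$ is a
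reciprocal form of the recursion in De Giorgi's iteration lemma
\cite[Chapter~2]{LU}, and functions of the type $u\exp((\log u)^\nu)$ occur in
the Moser iteration of \cite{KRSS}. At the critical constant we use the Riccati
method and the iterated-logarithm scale of linear oscillation theory
\cite{Hartman,Hille}. A related question for Li\'enard systems is treated in
\cite{HS}.

Section~\ref{sec:pre} reduces \eqref{P} and \eqref{EL} to a recurrence. The main
results are in Section~\ref{sec:main}: the criterion
(Theorem~\ref{thm:criterion}), the critical growth and the sharp exponent
(Theorem~\ref{thm:growth}), the lower-order terms of the threshold
(Theorem~\ref{thm:fine}), the absence of an integral test
(Theorem~\ref{thm:notest}), and case (B) (Theorem~\ref{thm:B}).
Section~\ref{sec:L} shows that the same criterion governs the reduction of
\eqref{P} to a trivial problem by a Leitmann identity valid on all of $\Y$.


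\section{Hahn's symmetric extremals}
\label{sec:pre}

We use the definitions of \cite{CMT}, with functions defined on $\R$. We write
$f^\sigma=f\circ\sigma$ and
\[
\D[f](t)=\frac{f(\sigma(t))-f(\sigma^{-1}(t))}{\sigma(t)-\sigma^{-1}(t)}
\quad(t\neq\omega_0),\qquad \D[f](\omega_0)=f'(\omega_0).
\]
The integral is $\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a$, where
\[
\int_{\omega_0}^s f(t)\dq t=\bigl(\sigma^{-1}(s)-\sigma(s)\bigr)
\sum_{n=0}^\infty q^{2n+1}f\bigl(\sigma^{2n+1}(s)\bigr).
\]
Further, $[s]_{q,\omega}=\{\sigma^{2n+1}(s):n\in\N_0\}\cup\{\omega_0\}$ and
$[a,b]_{q,\omega}=[a]_{q,\omega}\cup[b]_{q,\omega}$. The space $\Y$ consists of
the functions $y$ such that $y$ and $\D[y]$ are bounded on $[a,b]_{q,\omega}$ and
continuous at $\omega_0$. A first-order expansion at $\omega_0$ shows that these
are just the functions differentiable at $\omega_0$.

\begin{definition}
A function $y\in\Y$ is \emph{admissible} if $y(a)=\alpha$ and $y(b)=\beta$. It is
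an \emph{extremal} if it satisfies \eqref{EL}. By a minimizer we mean a global
minimizer of $\mathcal{L}$ among admissible functions.
\end{definition}

For $n\in\N_0$ put
\[
b_n=\sigma^{2n}(b),\qquad t_n=\sigma^{2n+1}(b),\qquad
x_n=b_n-\omega_0=q^{2n}x_0,\qquad h_n=x_n-x_{n+1}.
\]
Under (A) or (B) we have $[a,b]_{q,\omega}=\{t_n:n\in\N_0\}\cup\{\omega_0\}$.
Given $y$, write $y_n=y(b_n)$ and $p_n=(y_{n+1}-y_n)/h_n$. Then
$y^\sigma(t_n)=y_{n+1}$, $\D[y](t_n)=-p_n$, and
\begin{equation}
\label{eq:sum}
\mathcal{L}(y)=\sum_{0\leq n<N}h_n\left(\frac12p_n^2+V(y_{n+1})\right).
\end{equation}
At the points $t_n$, equation \eqref{EL} becomes
\begin{equation}
\label{eq:rec}
y_{n+1}=y_n+h_np_n,\qquad p_{n+1}=p_n+h_nV'(y_{n+1}),\qquad n\in\N_0.
\end{equation}

\begin{definition}
An \emph{orbit} is a real sequence $(y_n)_{n\in\N_0}$ satisfying \eqref{eq:rec}.
Its limit, when it exists, is denoted by $y_\infty$.
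\end{definition}

Each term of an orbit is a continuous function of $(y_0,y_1)$. Replacing $V(u)$
by $V(-u)$ changes the sign of all orbits; we refer to this fact as
\emph{symmetry}.

\begin{lemma}
\label{lem:bounded}
An orbit is the sequence of values $y(b_n)$ of some extremal $y$ if, and only if,
it is bounded. In that case $y(\omega_0)=y_\infty$.
\end{lemma}

\begin{proof}
Extremals are continuous at $\omega_0$, which gives one implication and the last
assertion. Suppose the orbit is bounded. Since $\sum_{k\geq n}h_k=x_n$, it follows
from \eqref{eq:rec} that $p_n$ has a finite limit $p$, and then that $y_n$ has a
finite limit $y_\infty$. With $\nu=V'(y_\infty)$, we obtain
\[
y_n=y_\infty-px_n+o(x_n),\qquad p_n=p-\nu x_n+o(x_n).
\]
Define $y(b_n)=y_n$ and, at all other points,
\[
y(t)=y_\infty-p(t-\omega_0)+\frac{\nu}{1+q^2}(t-\omega_0)^2.
\]
Then $y'(\omega_0)=-p$, so $y\in\Y$, and \eqref{EL} holds at every $t_n$. Let
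$g=(\D[y])^\sigma$. We have $g(b_n)=-p_n$. If $t\leq b$ is not one of the $b_n$,
then neither is $\sigma^2(t)$, and a computation gives
$g(t)=-p+\nu(t-\omega_0)$. Hence $g'(\omega_0)=\nu$, which is \eqref{EL} at
$\omega_0$.
\end{proof}

\begin{lemma}[Maximum principle]
\label{lem:max}
Let $K=x_0^2|V'(0)|$, $R\geq0$ and $k\in\N\cup\{\infty\}$. If an orbit satisfies
$y_0\leq R$ and $y_k\leq R$, then $y_n\leq R+K$ for all $n\leq k$.
\end{lemma}

\begin{proof}
Otherwise, let $j$ be the first index with $y_j>R+K$. Then $1\leq j<k$ and
$p_{j-1}>0$. If $y_j,\dots,y_n$ are nonnegative, then $V'\geq-|V'(0)|$ at these
points. Thus $p_j,\dots,p_n\geq-x_0|V'(0)|$, and $y_{n+1}\geq y_j-K>0$. By
induction, $y_n\geq y_j-K$ for all $n\geq j$. This gives $y_k>R$, a
contradiction.
\end{proof}

\begin{proposition}
\label{prop:min}
Assume (A) or (B). For all $\alpha,\beta\in\R$ there is exactly one orbit with
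$y_0=\beta$ and $y_N=\alpha$. Problem \eqref{P} has minimizers, and they are the
admissible functions that agree with this orbit at $b_n$ for $0\leq n<N$.
\end{proposition}

\begin{proof}
Let $N<\infty$. Since $V$ lies above an affine function, \eqref{eq:sum} attains
its minimum as a function of $(y_1,\dots,y_{N-1})$. At a minimum point
\eqref{eq:rec} holds for $n\leq N-2$, and we use \eqref{eq:rec} to define the
remaining terms.

Let $N=\infty$. For each $k\in\N$ take an orbit with $y^{(k)}_0=\beta$ and
$y^{(k)}_k=\alpha$. By Lemma~\ref{lem:max} and symmetry, the numbers $y^{(k)}_n$
with $n\leq k$ are uniformly bounded. By \eqref{eq:rec}, there is $M$ such that
$|p^{(k)}_n|\leq M$, and so $|y^{(k)}_n-\alpha|\leq Mx_n$, whenever $n\leq k$.
Passing to a subsequence along which $y^{(k)}_1$ converges, we obtain an orbit
with $y_0=\beta$ and $y_\infty=\alpha$.

In both cases, denote the orbit found by $(y^*_n)$. Some admissible $y_*$ agrees
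with it for $n<N$; for $N=\infty$ this follows from Lemma~\ref{lem:bounded}. Let
$y$ be admissible and $\eta_n=y_n-y^*_n$. Convexity and \eqref{eq:rec} give
\begin{align*}
\mathcal{L}(y)-\mathcal{L}(y_*)
&\geq\sum_{n<N}\left(p^*_{n+1}\eta_{n+1}-p^*_n\eta_n
+\frac{(\eta_{n+1}-\eta_n)^2}{2h_n}\right)\\
&=\sum_{n<N}\frac{(\eta_{n+1}-\eta_n)^2}{2h_n}.
\end{align*}
For $N=\infty$ we used that $p^*_n$ is bounded and $\eta_n\to0$. The inequality
identifies the minimizers. It applies to any orbit with the given boundary
values, so that orbit is unique.
\end{proof}

\begin{remark}
\label{rem:source}
Under (A), minimality yields the Euler--Lagrange equation only at
$t_0,\dots,t_{N-2}$. The proof of \cite[Lemma~3.4]{CMT} treats the sequences
issuing from $a$ and $b$ as disjoint, whereas here they overlap and their common
terms cancel. For instance, $L(t,u,v)=u$ satisfies all the hypotheses of
\cite[Theorem~3.8]{CMT}. If $N=1$, its functional is constant on admissible
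functions, while its Euler--Lagrange equation reads $1=0$.
\end{remark}

\begin{remark}
Hypothesis (H3) of \cite{CMT} requires, in particular, that $\partial_3L$ belong
to $\Y$ along every admissible function. Read literally, this excludes both
\eqref{P} and the two examples of \cite{CMT}, although it holds along the
extremals of \eqref{P}. We use neither (H3) nor the optimality theorems of
\cite{CMT}.
\end{remark}

\begin{ex}
Take $q=1/\sqrt2$, $\omega=0$, $V(u)=\frac38u^4$, $a=\frac14$, $b=1$, $\alpha=4$
and $\beta=1$. Then $h_n=2^{-n-1}$, and $y_n=2^n$, $p_n=2\cdot4^n$ solve
\eqref{eq:rec}. The minimizers are the admissible functions with $y(1/2)=2$.
Equation \eqref{EL} forces $y(t)=1/t$ at all points $t=2^{-n}$, so it has no
admissible solution.
\end{ex}


\section{Sharp growth conditions}
\label{sec:main}

We put
\[
\rho=q^4,\qquad\lambda=\log(1/\rho),\qquad\text{so that }\gamma_q=\sqrt{8\lambda}.
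\]
In this section $F$ denotes a nondecreasing function from $[0,\infty[$ to itself.
The cases of interest are
\[
F_+(w)=\max\{V'(w),0\},\qquad F_-(w)=\max\{-V'(-w),0\}.
\]
With the convention $\log0=-\infty$, we measure the growth of $F$ by
\[
\overline\gamma(F)=\limsup_{w\to\infty}\frac{\log(F(w)/w)}{\sqrt{\log w}},\qquad
\underline\gamma(F)=\liminf_{w\to\infty}\frac{\log(F(w)/w)}{\sqrt{\log w}}.
\]

\begin{definition}
A \emph{ladder} for $F$ is a sequence of positive numbers $w_n\to\infty$ such that
$w_{n+1}\leq\rho^nF(w_n)$ for all $n\in\N_0$.
\end{definition}

\begin{remark}
\label{rem:shift}
If $w_n\to\infty$ and $w_{n+1}\leq C\rho^nF(w_n)$ for all large $n$, then
$(w_{n+j})_n$ is a ladder for every large $j$. Thus the existence of a ladder
depends only on the values of $F$ at large arguments, and only up to factors
bounded away from $0$ and $\infty$.
\end{remark}

For $A,C>0$ we consider the first-order recurrence
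\begin{equation}
\label{eq:z}
z_0=A,\qquad z_{n+1}=z_n+C\rho^nF(z_n),
\end{equation}
and denote its limit by $Z_F(A,C)\in[A,\infty]$. By induction, $Z_F(A,C)$ is
nondecreasing in $A$ and in the restriction of $F$ to $[A,\infty[$.


\subsection{Basic Lemmas}

The first two lemmas relate orbits to ladders. The other two analyze the growth
below and at the constant $\gamma_q$.

\begin{lemma}
\label{lem:ladder}
Let $C>0$. Then $F$ has a ladder if, and only if, $Z_F(A,C)=\infty$ for some
$A>0$.
\end{lemma}

\begin{proof}
If $F$ has a ladder, then $CF$ has a ladder $(w_n)$, by Remark~\ref{rem:shift}.
For $A=w_0$ we get $z_n\geq w_n$ by induction.

Conversely, suppose $z_n\to\infty$. Let $n_0=0$, let $n_{k+1}$ be the first index
$n$ with $z_n\geq2z_{n_k}$, and put $w_k=2z_{n_k}$. Then $n_k\geq k$, and
$z_n<w_k$ for $n<n_{k+1}$. Therefore
\[
\frac{w_{k+1}}4\leq z_{n_{k+1}}-z_{n_k}\leq\frac{C}{1-\rho}\,\rho^kF(w_k),
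\]
and Remark~\ref{rem:shift} provides a ladder.
\end{proof}

\begin{lemma}[Comparison lemma]
\label{lem:comp}
Let $(y_n)$ be an orbit.
\begin{enumerate}
\item If $A>0$ and $A\geq|y_0|+x_0|p_0|$, then
$\sup_ny_n\leq Z_{F_+}(A,h_0x_1)$.
\item If $n\geq1$, $y_n\geq y_0$, $y_n>0$ and $V'(y_n)\geq0$, then
$(y_k)_{k\geq n}$ is nondecreasing, and its limit is at least
$Z_{F_+}(y_n,h_{n-1}h_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Summing \eqref{eq:rec} twice, we obtain
\[
y_{n+1}=y_0+(x_0-x_{n+1})p_0+\sum_{k=0}^{n-1}h_k(x_{k+1}-x_{n+1})V'(y_{k+1}).
\]
The $k$th coefficient in the sum lies between $0$ and $h_kx_{k+1}=h_0x_1\rho^k$.
Let $z_n$ be given by \eqref{eq:z} with $F=F_+$ and $C=h_0x_1$. If
$y_{k+1}\leq z_k$ for all $k<n$, then $V'(y_{k+1})\leq F_+(z_k)$ for these $k$,
and so
\[
y_{n+1}\leq A+C\sum_{k<n}\rho^kF_+(z_k)=z_n.
\]
The claim follows by induction.

(2) Let $j\geq1$ be the first index with $y_j\geq y_n$. Then $j\leq n$,
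$p_{j-1}\geq0$ and $V'(y_j)\geq0$. By \eqref{eq:rec} and induction, $p_{k-1}\geq0$
and $V'(y_k)\geq0$ for all $k\geq j$. Hence, for $k\geq n$,
\[
y_{k+1}=y_k+h_k\bigl(p_{k-1}+h_{k-1}V'(y_k)\bigr)
\geq y_k+h_{n-1}h_n\rho^{k-n}F_+(y_k).
\]
Thus $y_{n+i}\geq z_i$, where $z_i$ is given by \eqref{eq:z} with $F=F_+$,
$A=y_n$ and $C=h_{n-1}h_n$.
\end{proof}

\begin{lemma}
\label{lem:exp}
Let $C>0$ and $0\leq\gamma<\gamma_q$, and let $\kappa$ be given by
\eqref{eq:kappa}.
\begin{enumerate}
\item If $\overline\gamma(F)\leq\gamma$, then
$Z_F(A,C)\leq A^{\kappa(\gamma)+o(1)}$ as $A\to\infty$. In particular, $F$ has no
ladder.
\item If $\underline\gamma(F)\geq\gamma$, then
$Z_F(A,C)\geq A^{\kappa(\gamma)-o(1)}$ as $A\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assertion on ladders follows from the bound and Lemma~\ref{lem:ladder}. Item
(2) is trivial for $\gamma=0$. Since $Z_F$ is monotone in $F$ and $\kappa$ is
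continuous, it is enough to prove that $\log Z_F(A,C)/\log A\to\kappa(\gamma)$
when $0<\gamma<\gamma_q$ and $F(w)=w\exp(\gamma\sqrt{\log w})$ for $w\geq1$.

Write $\kappa=\kappa(\gamma)$, $\log A=\lambda S^2/2$ with $S>0$, and
$X_n=\log z_n/\log A\geq1$. Put
\[
\Phi(\tau,X)=2\sqrt X\sin\theta-\tau.
\]
Since $\gamma=\sqrt{8\lambda}\sin\theta$, recurrence \eqref{eq:z} takes the form
\begin{equation}
\label{eq:X}
X_{n+1}-X_n=\frac{2}{\lambda S^2}
\log\left(1+Ce^{\lambda S\,\Phi(n/S,X_n)}\right).
\end{equation}
The function $s\mapsto\log(1+Ce^s)-\max\{s,0\}$ is bounded on $\R$. With
$\Phi^+=\max\{\Phi,0\}$, it follows that
\[
X_{n+1}-X_n=\frac2S\,\Phi^+(n/S,X_n)+O(S^{-2}),
\]
uniformly in $n$. This is Euler's scheme, with step $1/S$, for
\begin{equation}
\label{eq:ode}
X'(\tau)=2\Phi^+(\tau,X(\tau)),\qquad X(0)=1.
\end{equation}
The function $\Phi^+$ is Lipschitz on $[0,\infty[\times[1,\infty[$. So
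\eqref{eq:ode} has a unique global solution and, for each fixed $T$, the discrete
Gronwall inequality gives $X_n-X(n/S)=O(1/S)$ uniformly for $n\leq TS+1$.

To solve \eqref{eq:ode}, consider the curve
\[
\tau=e^{s\tan\theta}\,\frac{\sin s}{\cos\theta},\qquad
\sqrt X=e^{s\tan\theta}\,\frac{\cos(s-\theta)}{\cos\theta},\qquad
0\leq s\leq2\theta.
\]
It starts at $(\tau,X)=(0,1)$, and along it
\[
\Phi=e^{s\tan\theta}\,\frac{\sin(2\theta-s)}{\cos\theta}\geq0,\qquad
\frac{d\tau}{ds}=\frac{\sqrt X}{\cos\theta}>0,\qquad
\frac{d\sqrt X}{ds}=\frac{\Phi}{\cos\theta}.
\]
Hence it is an arc of the graph of the solution. At $s=2\theta$ we have $\Phi=0$,
$X=\kappa$ and $\tau=\tau_*:=2\sqrt\kappa\sin\theta$. Since
$\Phi(\tau,\kappa)\leq0$ for $\tau\geq\tau_*$, the solution equals $\kappa$ from
$\tau_*$ on.

It remains to control large $n$. Choose $T>\tau_*$ with $\Phi(T,\kappa+1)\leq0$,
and let $m=\lceil TS\rceil$. Then $X_m=\kappa+O(1/S)$. If $n\geq m$ and
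$X_n\leq\kappa+1$, then $S\,\Phi(n/S,X_n)\leq m-n$, and \eqref{eq:X} gives
\[
0\leq X_{n+1}-X_n\leq\frac{2C}{\lambda S^2}\,\rho^{n-m}.
\]
These bounds have sum $O(S^{-2})$. For large $S$, induction shows that
$X_n\leq\kappa+1$ for all $n\geq m$. Therefore $\lim_nX_n=\kappa+O(1/S)$.
\end{proof}

Let $\log_j$ be the $j$-fold iterated logarithm, with $\log_0\tau=\tau$. For
$j,m\geq1$, $\mu>0$ and large $\tau$, define
\[
E_j(\tau)=\prod_{i=0}^{j-1}(\log_i\tau)^{-2},\qquad
P_{m,\mu}=E_1+\dots+E_{m-1}+\mu E_m.
\]
For example, $P_{1,\mu}(\tau)=\mu/\tau^2$.

\begin{lemma}
\label{lem:fine}
Let $m\geq1$ and $\mu>0$, and suppose that, as $w\to\infty$,
\begin{equation}
\label{eq:fine}
\log\frac{F(w)}w=\gamma_q\sqrt{\log w}
\left(1-\frac12P_{m,\mu}(\log\log w)\right)+O(1).
\end{equation}
Then $F$ has a ladder if, and only if, $\mu\leq1$.
\end{lemma}

\begin{proof}
Put $\varepsilon(s)=P_{m,\mu}(\log(\lambda s^2/2))$, and write
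$w_n=\exp(\lambda s_n^2/2)$ with $s_n>0$. By Remark~\ref{rem:shift}, a ladder
exists exactly when some sequence $s_n\to\infty$ satisfies
\begin{equation}
\label{eq:s}
\frac{s_{n+1}^2-s_n^2}{2s_n}+\frac n{s_n}\leq2-\varepsilon(s_n)
\quad\text{for all large }n.
\end{equation}
Let $\delta(\tau)=\tau^{-2}(\log\tau)^{-3}$, and note that $\delta=o(E_j)$ for
every $j$. If $\tau'=2\tau+O(1)$, then $4E_1(\tau')=E_1(\tau)+O(\tau^{-3})$, and
$4E_j(\tau')=E_j(\tau)(1+O(1/\log\tau))$ for $j\geq2$. Consequently,
\begin{equation}
\label{eq:eps}
\varepsilon(s)=\tfrac14P_{m,\mu}(\tau)+O(\delta(\tau))
\quad\text{when }\log s=\tau+O(1).
\end{equation}

We recall the classical Riccati substitution. Set $P_{0,\mu}=\mu-1$. If
$d(\tau)=\tau^{-1}\bigl(\frac12+D(\log\tau)\bigr)$ and $k\geq1$, then
\begin{equation}
\label{eq:ric}
\bigl(d'+d^2+\tfrac14P_{k,\mu}\bigr)(\tau)
=\tau^{-2}\bigl(D'+D^2+\tfrac14P_{k-1,\mu}\bigr)(\log\tau).
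\end{equation}

Suppose first that $\mu\leq1$. Starting from the zero function and applying
\eqref{eq:ric} $m+1$ times, with $1$ in place of $\mu$, we find that
$d=\frac12\sum_{j=1}^{m+1}\sqrt{E_j}$ solves $d'+d^2=-\frac14P_{m+1,1}$. Moreover,
$d(\tau)=O(1/\tau)$, and $d'$ and $d''$ are bounded for large $\tau$. Take
$s_n=n(1+d(\tau))$, where $\tau=\log n$. Then
\[
\frac{s_{n+1}^2-s_n^2}{2s_n}=1+d(\tau)+d'(\tau)+O(1/n),\qquad
\frac n{s_n}=1-d(\tau)+d(\tau)^2+O(\tau^{-3}).
\]
So the left-hand side of \eqref{eq:s} is
$2-\frac14P_{m+1,1}(\tau)+O(\delta(\tau))$. Since
$P_{m+1,1}-P_{m,\mu}\geq E_{m+1}$, inequality \eqref{eq:s} follows from
\eqref{eq:eps}.

Suppose now that $\mu>1$ and that \eqref{eq:s} holds. Put $\xi_n=s_n/n$. The first
term in \eqref{eq:s} is at least $s_{n+1}-s_n$, so that, for large $n$,
\begin{equation}
\label{eq:xi}
(n+1)(\xi_{n+1}-\xi_n)=s_{n+1}-s_n-\xi_n
\leq-\frac{(\xi_n-1)^2}{\xi_n}-\varepsilon(s_n)<0.
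\end{equation}
The positive sequence $\xi_n$ is thus eventually decreasing. Its limit is $1$,
because the harmonic series diverges. For large $n$, the numbers $e_n=\xi_n-1$
are therefore positive, and \eqref{eq:xi} gives
$1/e_{n+1}-1/e_n\geq1/(2n+2)$. Hence $e_n=O(1/\log n)$.

Let $\tau_n=\sum_{k=1}^n1/k$, and let $d$ be the piecewise affine function with
$d(\tau_n)=e_n$. For $\tau\in\left]\tau_n,\tau_{n+1}\right[$ we have
$0<d(\tau)\leq e_n$ and $\log s_n=\tau+O(1)$. By \eqref{eq:xi} and
\eqref{eq:eps},
\[
d'(\tau)\leq-e_n^2+e_n^3-\varepsilon(s_n)
\leq-d(\tau)^2-\tfrac14P_{m,\mu}(\tau)+O(\delta(\tau)).
\]
Fix $\mu'\in\left]1,\mu\right[$. Then $d'+d^2+\frac14P_{m,\mu'}\leq0$ on a
half-line, except at the corners of $d$. Applying \eqref{eq:ric} $m$ times, we
obtain a continuous, piecewise $C^1$ function $D$ on a half-line with
$D'+D^2+c^2\leq0$, where $c=\frac12\sqrt{\mu'-1}>0$. The bounded function
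$\arctan(D/c)$ then has derivative at most $-c$, which is impossible.
\end{proof}


\subsection{Optimality Conditions}

We can now say exactly when equation \eqref{EL} detects the minimizers of
\eqref{P}.

\begin{theorem}[Existence of admissible extremals]
\label{thm:criterion}
Assume (A). The following conditions are equivalent:
\begin{enumerate}
\item for all $\alpha,\beta\in\R$, some minimizer of \eqref{P} satisfies
\eqref{EL};
\item for all $\alpha,\beta\in\R$, problem \eqref{P} has an admissible extremal;
\item every orbit is bounded;
\item neither $F_+$ nor $F_-$ has a ladder.
\end{enumerate}
If $F_+$ has a ladder, then there is $A_0$ such that \eqref{P} has no admissible
extremal whenever $\alpha\geq\max\{\beta,A_0\}$.
\end{theorem}

\begin{proof}
Conditions (1)--(3) are equivalent by Lemma~\ref{lem:bounded} and
Proposition~\ref{prop:min}. If (4) holds, then every orbit is bounded above, by
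Lemmas~\ref{lem:ladder} and~\ref{lem:comp}(1). By symmetry, it is also bounded
below.

Suppose $F_+$ has a ladder. By Lemma~\ref{lem:ladder}, there is $A_0>0$ with
$Z_{F_+}(A_0,h_{N-1}h_N)=\infty$; necessarily $V'(A_0)>0$. If
$\alpha\geq\max\{\beta,A_0\}$, then Lemma~\ref{lem:comp}(2), with $n=N$, shows
that the orbit with $y_0=\beta$ and $y_N=\alpha$ tends to $+\infty$. This proves
the last assertion and, by symmetry, that (3) implies (4).
\end{proof}

Note that condition (4) involves only $q$ and $V$, and not $\omega$, $b$ or $N$.

\begin{theorem}[Critical growth and sharp exponent]
\label{thm:growth}
Assume (A), and let $0\leq\gamma<\gamma_q$.
\begin{enumerate}
\item If $\overline\gamma(F_+)\leq\gamma$ and $\overline\gamma(F_-)\leq\gamma$,
then \eqref{P} has an admissible extremal for all $\alpha,\beta$. Every such
extremal satisfies
\[
\sup_n|y(b_n)|\leq R^{\kappa(\gamma)+o(1)}
\quad\text{as }R=\max\{|\alpha|,|\beta|\}\to\infty.
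\]
\item If $\underline\gamma(F_+)\geq\gamma$, then every admissible extremal
satisfies
\[
y(\omega_0)\geq\alpha^{\kappa(\gamma)-o(1)}
\quad\text{as }\alpha\to+\infty,\text{ uniformly for }\beta\leq\alpha.
\]
\item If $V'(u)\geq u\exp(\gamma_q\sqrt{\log u})$ for all large $u$, then there is
$A_0$ such that \eqref{P} has no admissible extremal whenever
$\alpha\geq\max\{\beta,A_0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Existence follows from Lemma~\ref{lem:exp}(1) and
Theorem~\ref{thm:criterion}. By Lemma~\ref{lem:max} and symmetry,
$|y_1|\leq R+K$. Hence $|y_0|+x_0|p_0|\leq C_0R$ for $R\geq1$, where
$C_0=1+(2+K)/(1-q^2)$. Lemma~\ref{lem:comp}(1) and symmetry give
$\pm y_n\leq Z_{F_\pm}(C_0R,h_0x_1)$, and we apply Lemma~\ref{lem:exp}(1).

(2) For large $\alpha$ we have $V'(\alpha)>0$. Lemma~\ref{lem:comp}(2) gives
$y(\omega_0)\geq Z_{F_+}(\alpha,h_{N-1}h_N)$, and we apply
Lemma~\ref{lem:exp}(2).

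(3) Let $w_n=\exp(\lambda(n+1)^2/2)$. Then
\[
\log\frac{w_{n+1}}{\rho^nw_n}=\lambda\left(2n+\frac32\right)
\leq2\lambda(n+1)=\gamma_q\sqrt{\log w_n}.
\]
By Remark~\ref{rem:shift}, $F_+$ has a ladder, and Theorem~\ref{thm:criterion}
applies.
\end{proof}

Items (1) and (3) settle the polynomial case.

\begin{corollary}
Assume (A), and let $V$ be a convex polynomial. Then \eqref{P} has an admissible
extremal for all $\alpha,\beta$ if, and only if, $\deg V\leq2$.
\end{corollary}

At the constant $\gamma_q$ itself, the lower-order terms decide.

\begin{theorem}[Lower-order terms of the threshold]
\label{thm:fine}
Assume (A). Let $V$ be even, and let $F=V'$ satisfy \eqref{eq:fine} for some
$m\geq1$ and $\mu>0$. Then \eqref{P} has an admissible extremal for all
$\alpha,\beta$ if, and only if, $\mu>1$.
\end{theorem}

\begin{proof}
Here $F_+=F_-=V'$ on $[0,\infty[$. Combine Lemma~\ref{lem:fine} with
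Theorem~\ref{thm:criterion}.
\end{proof}

For even convex $V$ we have $\frac u2V'(\frac u2)\leq V(u)-V(0)\leq uV'(u)$ when
$u>0$. If $V'>0$ on $]0,\infty[$, the Keller--Osserman condition can therefore be
written as $\int_1^\infty(uV'(u))^{-1/2}du<\infty$. No condition of this form can
replace ladders.

\begin{theorem}[Absence of an integral test]
\label{thm:notest}
Assume (A). There is no Borel function $\Psi:\R^2\to[0,\infty]$ with the following
property: for every even convex $V\in C^1(\R)$ with $V'>0$ on $]0,\infty[$, the
conditions of Theorem~\ref{thm:criterion} fail if, and only if,
\[
\int_1^\infty\Psi\bigl(u,V'(u)\bigr)\,du<\infty.
\]
\end{theorem}

\begin{proof}
Let $u_0=1$, $u_{k+1}=4\rho^{-k}u_k$ and $M_k=\rho^{-k/2}u_{k+2}$. For
$i\in\{0,1\}$, let $f_i$ be the continuous function on $[0,\infty[$ that vanishes
at $0$, equals $M_k$ on $[u_k,u_{k+2}/2]$ for every $k\equiv i\pmod2$, and is
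affine on the remaining intervals. It is nondecreasing, and $w_n=u_{2n+i}$ is a
ladder for it.

We claim that $f=\min\{f_0,f_1\}$ has no ladder. For every $k$ we have
$f\leq M_k$ on $[0,u_{k+2}/2]$. A ladder for $f$ would thus satisfy
\begin{equation}
\label{eq:step}
w_n\leq\frac{u_{k+2}}2\quad\Longrightarrow\quad
w_{n+1}\leq\rho^{n-k/2}u_{k+2}\leq\frac{u_{k+3}}2.
\end{equation}
Choose $j$ with $w_0\leq u_{j+2}/2$. Then $w_n\leq u_{n+j+2}/2$ for all $n$. Take
$n_1$ so large that $k=n_1+j$ satisfies $\rho^{n_1-k/2}\leq\frac12$. With this
fixed $k$, \eqref{eq:step} gives $w_n\leq u_{k+2}/2$ for all $n\geq n_1$, contrary
to $w_n\to\infty$. The claim is proved.

The odd extensions of $f_0$, $f_1$ and $f$ are derivatives of potentials of the
stated kind. If $\Psi$ existed, the integral would be finite for $f_0$ and $f_1$
and infinite for $f$. This contradicts
$\Psi(u,f(u))\leq\Psi(u,f_0(u))+\Psi(u,f_1(u))$.
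\end{proof}

Under (B), an admissible extremal always exists, by Proposition~\ref{prop:min} and
Lemma~\ref{lem:bounded}. The threshold now governs the size of the minimizers.

\begin{theorem}[An endpoint at the fixed point]
\label{thm:B}
Assume (B), fix $\beta$, and let $y_\alpha$ be a minimizer of \eqref{P}. The
following hold as $\alpha\to+\infty$.
\begin{enumerate}
\item If $F_+$ has a ladder, then $y_\alpha(b_n)$ stays bounded for each $n$.
\item If $F_+$ has no ladder, then $y_\alpha(b_1)\to+\infty$.
\item If $\underline\gamma(F_+)=\overline\gamma(F_+)=\gamma\in[0,\gamma_q[$, then
$y_\alpha(b_1)=\alpha^{1/\kappa(\gamma)+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:min}, $y_n=y_\alpha(b_n)$ is an orbit with $y_0=\beta$
and $y_\infty=\alpha$. For $\alpha\geq0$, Lemma~\ref{lem:max} and symmetry give
$y_1\geq-|\beta|-K$.

(1) Choose $A_0\geq\max\{\beta,1\}$ with $Z_{F_+}(A_0,h_0h_1)=\infty$. Since the
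orbit is bounded, Lemma~\ref{lem:comp}(2) shows that $y_1<A_0$. So $y_1$ stays
bounded, and each $y_n$ is a continuous function of $y_1$.

(2) By Lemma~\ref{lem:comp}(1),
\begin{equation}
\label{eq:B}
\alpha\leq Z_{F_+}\left(1+|\beta|+\frac{|y_1-\beta|}{1-q^2},\,h_0x_1\right).
\end{equation}
The function $Z_{F_+}(\cdot,h_0x_1)$ is finite and nondecreasing. Hence
$|y_1|\to\infty$, and so $y_1\to+\infty$.

(3) By Lemma~\ref{lem:exp}(1), item (2) applies. For large $\alpha$,
Lemma~\ref{lem:comp}(2) then gives $\alpha\geq Z_{F_+}(y_1,h_0h_1)$. Together with
\eqref{eq:B} and Lemma~\ref{lem:exp}, this yields
$\log\alpha/\log y_1\to\kappa(\gamma)$.
\end{proof}

\begin{remark}
No growth condition of the kind in Theorem~\ref{thm:growth}(1) can cover all
jointly convex Lagrangians. Under (A), take $L=\frac12(v+u/h_N)^2$ and put
$\pi_n=-p_n+y_{n+1}/h_N$. The Euler--Lagrange equation at $t_n$ is
$\pi_{n+1}=(1-h_n/h_N)\pi_n$, while $\pi_N=\alpha/h_N$. If $\alpha=0$, it forces
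$\pi_n=0$, and then $y_n=0$, for all $n\leq N$. So this quadratic problem has no
admissible extremal when $\alpha=0\neq\beta$.
\end{remark}

\begin{ex}
Assume (A), and let $V$ be an even, real analytic, convex potential with
\[
V'(u)=u\exp\sqrt{8\log(2+u^2)}.
\]
Here $\underline\gamma(F_\pm)=\overline\gamma(F_\pm)=4$, and
$V'(u)\geq u\exp(4\sqrt{\log u})$ for $u\geq1$. By Theorem~\ref{thm:growth},
problem \eqref{P} has an admissible extremal for all boundary values if, and only
if,
\[
q<e^{-1/2}.
\]
For $q=1/e$ we have $\theta=\pi/4$. The extremals with $y(b)=0$ and $y(a)=\alpha$
then satisfy
\[
y(\omega_0)=\alpha^{e^\pi+o(1)}\quad\text{as }\alpha\to+\infty.
\]
\end{ex}


\subsection{Leitmann's Direct Method}
\label{sec:L}

In \cite[Example~2]{CMT}, Leitmann's method leads to a nonnegative Lagrangian that
vanishes along the solution. The identity used there holds regardless of the
boundary values. We consider reductions of this kind for
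$L(t,u,v)=\frac12v^2+V(u)$.

\begin{definition}
Problem \eqref{P} is \emph{trivializable} if there are bijections $z(t,\cdot)$ of
$\R$, $t\in\R$, a function $G:\R^2\to\R$ and a Lagrangian $\bar L\geq0$ such that:
\begin{enumerate}
\item $y(t)=z(t,\bar y(t))$ defines a bijection $\bar y\mapsto y$ of $\Y$;
\item for all $y\in\Y$, admissible or not, and all $t\in[a,b]_{q,\omega}$,
\begin{equation}
\label{eq:leit}
L\bigl(t,y^\sigma(t),\D[y](t)\bigr)
-\bar L\bigl(t,\bar y^\sigma(t),\D[\bar y](t)\bigr)
=\D\bigl[G(\cdot,\bar y(\cdot))\bigr](t);
\end{equation}
\item for some admissible $y_*$, the term $\bar L$ in \eqref{eq:leit} vanishes on
$[a,b]_{q,\omega}$.
\end{enumerate}
\end{definition}

We need two rules from \cite[Theorems~2.4 and~2.8]{CMT}. If $f$ and $g$ are
differentiable at $\omega_0$, then
$\D[gf]=\D[g]f^\sigma+g^{\sigma^{-1}}\D[f]$. If $f$ is continuous at $\omega_0$,
then $s\mapsto\int_{\omega_0}^sf(t)\dq t$ has Hahn symmetric derivative $f$.

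\begin{theorem}
\label{thm:leit}
Assume (A). Problem \eqref{P} is trivializable if, and only if, it has an
admissible extremal. Hence it is trivializable for all $\alpha,\beta$ if, and only
if, neither $F_+$ nor $F_-$ has a ladder.
\end{theorem}

\begin{proof}
Let $y_*$ be an admissible extremal and $g=(\D[y_*])^\sigma$. Define
$z(t,u)=y_*(t)+u$ and
\begin{align*}
G(t,u)&=g(t)u+\int_{\omega_0}^t
L\bigl(\tau,y_*^\sigma(\tau),\D[y_*](\tau)\bigr)\dq\tau,\\
\bar L(t,u,v)&=\tfrac12v^2+V\bigl(y_*^\sigma(t)+u\bigr)
-V\bigl(y_*^\sigma(t)\bigr)-V'\bigl(y_*^\sigma(t)\bigr)u.
\end{align*}
By convexity $\bar L\geq0$, and $\bar L$ vanishes along $\bar y\equiv0$. The
product rule and \eqref{EL} give
$\D[g\bar y]=V'(y_*^\sigma)\bar y^\sigma+\D[y_*]\D[\bar y]$ on
$[a,b]_{q,\omega}$, and \eqref{eq:leit} follows.

Conversely, let \eqref{P} be trivializable. Fix $n\in\N_0$, and let $y$ differ
from $y_*$ only at $b_{n+1}$. We add the identities \eqref{eq:leit} at $t_n$ and
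$t_{n+1}$, multiplied by $h_n$ and $h_{n+1}$, respectively. This gives
\[
\sum_{k=n}^{n+1}h_k\left(\frac12p_k^2+V(y_{k+1})\right)
\geq G\bigl(b_n,\bar y_*(b_n)\bigr)-G\bigl(b_{n+2},\bar y_*(b_{n+2})\bigr),
\]
with equality for $y=y_*$. The derivative of the left-hand side with respect to
$y_{n+1}$ therefore vanishes at $y_*$, which is \eqref{eq:rec}. So $(y_*(b_n))$ is
an orbit, and it is bounded because $y_*\in\Y$. Lemma~\ref{lem:bounded} provides
an admissible extremal. The last assertion follows from
Theorem~\ref{thm:criterion}.
\end{proof}


\begin{thebibliography}{99}

\bibitem{CM}
A. M. C. Brito da Cruz and N. Martins,
\emph{The $q$-symmetric variational calculus},
Comput. Math. Appl. {\bf 64} (2012), 2241--2250.

\bibitem{CMT}
A. M. C. Brito da Cruz, N. Martins and D. F. M. Torres,
\emph{Hahn's symmetric quantum variational calculus},
Numer. Algebra Control Optim. {\bf 3} (2013), 77--94.
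{\tt arXiv:1209.1530}

\bibitem{HA}
A. E. Hamza and S. M. Ahmed,
\emph{Existence and uniqueness of solutions of Hahn difference equations},
Adv. Difference Equ. {\bf 2013} (2013), Paper No.~316.

\bibitem{HS}
T. Hara and J. Sugie,
\emph{When all trajectories in the Li\'enard plane cross the vertical isocline?},
NoDEA Nonlinear Differential Equations Appl. {\bf 2} (1995), 527--551.

\bibitem{Hartman}
P. Hartman,
\emph{On the linear logarithmico-exponential differential equation of the
second order}, Amer. J. Math. {\bf 70} (1948), 764--779.

\bibitem{Hille}
E. Hille,
\emph{Non-oscillation theorems},
Trans. Amer. Math. Soc. {\bf 64} (1948), 234--252.

\bibitem{Keller}
J. B. Keller,
\emph{On solutions of $\Delta u=f(u)$},
Comm. Pure Appl. Math. {\bf 10} (1957), 503--510.

\bibitem{KRSS}
L. Korobenko, C. Rios, E. Sawyer and R. Shen,
\emph{The Moser method and boundedness of solutions to infinitely degenerate
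elliptic equations}, preprint, 2023.

\bibitem{LU}
O. A. Ladyzhenskaya and N. N. Ural'tseva,
{\it Linear and quasilinear elliptic equations},
Academic Press, New York, 1968.

\bibitem{Leitmann}
G. Leitmann,
\emph{A note on absolute extrema of certain integrals},
Internat. J. Non-Linear Mech. {\bf 2} (1967), 55--59.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres,
\emph{The Hahn quantum variational calculus},
J. Optim. Theory Appl. {\bf 147} (2010), 419--442.
{\tt arXiv:1006.3765}

\bibitem{Osserman}
R. Osserman,
\emph{On the inequality $\Delta u\geq f(u)$},
Pacific J. Math. {\bf 7} (1957), 1641--1647.

\end{thebibliography}

\end{document}
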